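# Recursive Bounded Errors-in-Variables Estimation with Memory Polylogarithmic in the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the filtering version of the bounded errors-in-variables problem. The data come from a time-varying state-space model with $n$ states and full-rank input weights, and a single bound is placed on the perturbation of the whole data matrix. We construct a recursion of order $O(n\log^2(1/\varepsilon))$ that solves the full-horizon problem up to a relative change $\varepsilon$ in the bound. In exact arithmetic this holds at every time and for all values of the bound at once. No exact filter with continuous memory has finite order. For a class of well-conditioned models with $n\le1/\varepsilon$ and horizon between $\ln^2(1/\varepsilon)$ and $1/\varepsilon$, a deterministic filter of accuracy $\varepsilon$ needs $\Theta(n^2\log^3(1/\varepsilon))$ bits between stages.

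**Key words.** errors-in-variables, robust filtering, secular equation, rational approximation, memory lower bounds

**AMS subject classifications.** 41A20, 65F20, 65K10, 93E11, 93E24

## 1. Introduction

Least-squares estimates are widely used in real time because they can be updated. For a state-space model, the Kalman filter condenses an arbitrarily long record into one vector and one matrix, and loses nothing by doing so. It is natural to ask for the same property when the model itself is uncertain.

Chandrasekaran, Golub, Gu, and Sayed [5] proposed to fit $Au\approx b$ by solving

$$\min_u\ \min_{\|\delta A\|\le\eta}\ \|(A+\delta A)u-b\|. \tag{1.1}$$

Apart from special cases, they found the solution to be $(A^TA-\alpha I)^{-1}A^Tb$, where $\alpha$ is a root of a secular equation. The degenerate case was treated in [6]. Filtering was among the directions left open in [5]. The obstacle is that $\alpha$ depends on the entire record. Each new measurement changes it, and a recursion that was run with the old value is then of no direct use.

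Earlier recursive estimators avoid this obstacle by changing the problem. The set-valued filters of [1, 16] merge all uncertainties into one quadratic constraint. The $H^\infty$ filters of [11] fix the analogue of $\alpha$ in advance. The filters of [8, 17] optimize one step at a time and pass on an ellipsoid or a quadratic cost. An approximate recursion for the related min-max criterion [4, 9], with a constant parameter vector, appears in [18].

Here we keep the full-horizon problem and determine how much of the past must be remembered. We prove three things.

1. A model of order $O(n\log^2(1/\varepsilon))$, updated in one pass, reproduces the optimal cost of every terminal state up to a relative change $\varepsilon$ in $\eta$. We assume exact arithmetic and that each input enters its own residual with full column rank. The order does not depend on the horizon or on any condition number, and $\eta$ may be chosen after the data have passed.
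2. For a class of well-conditioned models, with the ranges of $n$ and of the horizon given in the abstract, $\Theta(n^2\log^3(1/\varepsilon))$ bits are necessary and sufficient for a deterministic filter. An exact analogue of the Kalman filter, with finitely many continuous statistics, does not exist even for $n=1$.
3. The same recursion gives nearly optimal total least-squares (TLS) and min-max filters. If a separate bound is imposed at every stage, however, the min-min problem requires memory exponential in $n$.

The approximation tool that we use is classical. It is the skeleton approximation of a resolvent [7], [12, Theorem 3.4], with geometrically spaced poles as in [14]. The closest work in technique is that of Casulli and Simunec [3] and Casulli, Kressner, and Shao [2]. They repeatedly compress a growing Lanczos basis onto a rational Krylov subspace, for matrix functions and for eigenvalue problems, respectively. What we add is a rule for moving the poles under which the accumulated error, over any horizon, amounts to a small change in $\eta$. The exponent three in our lower bound has a precedent in the metric entropy of Laplace transforms [10].

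The filter is summarized in section 4.7, and the memory bounds in section 5.4.

## 2. Problem statement

All norms are Euclidean or spectral. At time $i=1,2,\dots$ we receive a *stage* $(F_i,G_i,H_i,D_i,L_i,M_i,y_i)$. It relates an unknown input $u_i$ to a state $x_i\in\mathbb R^n$, a residual $r_i$, and a signal $s_i$ on which the uncertainty acts:

$$
\begin{aligned}
x_i&=F_ix_{i-1}+G_iu_i,\qquad x_0=0,\\
r_i&=H_ix_{i-1}+D_iu_i-y_i,\\
s_i&=L_ix_{i-1}+M_iu_i .
\end{aligned}\tag{2.1}
$$

The vectors $u_i,r_i,s_i$ have at most $m$ entries each. Our only standing assumption is that

$$\text{every } D_i \text{ has full column rank.}\tag{2.2}$$

Stack the first $k$ inputs, residuals, and signals into $u$, $r$, and $s$. Then

$$r(u)=A_ku-b_k,\qquad s(u)=E_ku,\qquad x_k=C_ku,$$

where $A_k$ is block lower triangular and has full column rank by (2.2). We drop the index $k$ when the time is clear.

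As $\Delta$ ranges over the matrices with $\|\Delta\|\le\eta$, the vector $\Delta E_ku$ fills the ball of radius $\eta\|s(u)\|$. Hence

$$\mathcal L_k(u,\eta):=\min_{\|\Delta\|\le\eta}\|(A_k+\Delta E_k)u-b_k\|=\max\{\|r(u)\|-\eta\|s(u)\|,\,0\}. \tag{2.3}$$

The choice $L_i=0$, $M_i=I$ gives $E_k=I$ and problem (1.1). Other choices include the restricted perturbations of [5, section 5]. Define

$$\rho_k(x,\eta)=\inf\{\mathcal L_k(u,\eta):C_ku=x\},\qquad \rho_k(\eta)=\inf_x\rho_k(x,\eta).$$

**Problem 1.** *Given $0<\varepsilon<1$, maintain a summary of the stages whose size does not grow with $k$. From the summary at time $k$, and for any $\eta\ge0$, determine an $\hat x_k$ such that*

$$\rho_k(\hat x_k,\eta)\le\rho_k\big((1-\varepsilon)\eta\big). \tag{2.4}$$

### 2.1. Intuition and explanation

For $\varepsilon=0$, condition (2.4) asks for the terminal state of an exact solution. For $\varepsilon>0$, the estimate must explain the data at least as well as any trajectory can with a slightly smaller perturbation. Since $\eta$ is a prior bound that is rarely known to many digits, this is a mild concession.

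As an example, consider a model $x_i\approx\Phi_ix_{i-1}$ with measurements $\bar y_i\approx\Gamma_ix_i$. Take $x_i=s_i=u_i$, and let $r_i$ consist of $u_i-\Phi_ix_{i-1}$ and $\Gamma_iu_i-\bar y_i$. Then $A_k$ is the block bidiagonal least-squares matrix of the Kalman filter [15], and (2.3) applies (1.1) to it. The perturbation need not be banded. It represents errors in the dynamics and in the measurements whose total energy is at most $\eta^2\sum_i\|x_i\|^2$.

### 2.2. A geometric interpretation

Fix $k$ and $x$. The inputs with $C_ku=x$ produce a planar set of points $(\|s\|^2,\|r\|^2)$, and for every $\eta$ the best points lie on its lower right boundary. Minimizing $\|r\|^2-\alpha\|s\|^2$ locates the point where a line of slope $\alpha$ touches this set from below. The Kalman filter keeps only the horizontal tangent.

We shall keep a few tangents and take linear combinations of their trajectories. The admissible slopes have an upper limit, near which the point of contact can move very rapidly, so the retained slopes must cluster there. The difficulty is that this limit decreases unpredictably as data arrive. New slopes are then needed for data that have already been discarded.

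## 3. An associated family of quadratic problems

For $\alpha\ge0$ put

$$J_\alpha(u)=\|r(u)\|^2-\alpha\|s(u)\|^2 .$$

Suppose that $\alpha>\eta^2$ and that $A^TA-\alpha E^TE$ is positive definite. Let $u_\alpha$ be the minimizer of $J_\alpha$, let $J(\alpha)$ be the minimum, and write $\ell(\alpha)=1-\eta^2/\alpha$. Expanding both sides verifies that

$$(\|r\|-\eta\|s\|)^2=\ell(\alpha)\,J_\alpha(u)+\frac{(\eta\|r\|-\alpha\|s\|)^2}{\alpha}. \tag{3.1}$$

If $J(\alpha)>0$, then $\|r\|>\eta\|s\|$ for all $u$, and the left side is $\mathcal L(u,\eta)^2$. Moreover $J'(\alpha)=-\|s(u_\alpha)\|^2$, so

$$(\ell J)'(\alpha)=\frac{\eta^2}{\alpha^2}\|r(u_\alpha)\|^2-\|s(u_\alpha)\|^2 .$$

For $E=I$ this is the negative of the secular function of [5]. At one of its zeros, the last term of (3.1) vanishes for $u=u_\alpha$. This proves the following.

**Lemma 3.1.** *If $\alpha>\eta^2$, $A^TA-\alpha E^TE\succ0$, and $J(\alpha)>0$, then for all $u$,*

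$$\mathcal L(u,\eta)^2\ge\ell(\alpha)\Big[J(\alpha)+(u-u_\alpha)^T(A^TA-\alpha E^TE)(u-u_\alpha)\Big]. \tag{3.2}$$

*If also $(\ell J)'(\alpha)=0$, then $u_\alpha$ is optimal and $\rho(\eta)^2=\ell(\alpha)J(\alpha)$.*

### 3.1. Connections to Kalman and $H^\infty$ recursions

For fixed $\alpha$, the cost $J_\alpha$ can be minimized by a Riccati recursion [11]. We need this fact in a form that refers to subspaces. From here through section 4.5, each $s_i$ may also contain a constant term, with $E_k$ denoting the linear part of $s$. This freedom is used only in section 6.1.

For a subspace $\mathcal W$ of inputs at time $k$, define

$$\mathcal W^\circ=\mathcal W\cap\ker C_k,\qquad \theta(\mathcal W)=\max_{0\ne v\in\mathcal W^\circ}\frac{\|E_kv\|^2}{\|A_kv\|^2},$$

$$\phi_{\mathcal W}(\alpha,x)=\inf\{J_\alpha(u):u\in\mathcal W,\ C_ku=x\}.$$

We set $\theta(\mathcal W)=0$ if $\mathcal W^\circ=\{0\}$, and we write $\phi_k$ when $\mathcal W$ is the whole input space. Note that $\phi_{\mathcal W}$ is nonincreasing in $\alpha$.

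If $\alpha\theta(\mathcal W)<1$ and $x\in C_k\mathcal W$, the infimum is attained at a unique point $u_\alpha(x)$, which is affine in $x$. Let $\mathcal S_\alpha(\mathcal W)$ be the span of these points. Its dimension is at most $n+1$.

Finally, let $\mathcal W^+$ consist of all $(u,u_{k+1})$ with $u\in\mathcal W$ and $u_{k+1}$ arbitrary. Stage $k+1$ depends on the past only through $x_k$. Therefore

$$\phi_{\mathcal W^+}(\alpha,x)=\inf\big\{\phi_{\mathcal W}(\alpha,x_k)+\|r_{k+1}\|^2-\alpha\|s_{k+1}\|^2\big\}, \tag{3.3}$$

where the infimum is over the pairs $(x_k,u_{k+1})$ that lead to $x_{k+1}=x$.

**Lemma 3.2.** *Let $\alpha\theta(\mathcal W)<1$ and $\mathcal S_\alpha(\mathcal W)\subseteq\mathcal U\subseteq\mathcal W$. If $\alpha\theta(\mathcal U^+)<1$, then $\alpha\theta(\mathcal W^+)<1$ and $\mathcal S_\alpha(\mathcal W^+)=\mathcal S_\alpha(\mathcal U^+)$.*

*Proof.* Let $q_k(u)=\|A_ku\|^2-\alpha\|E_ku\|^2$. Take a nonzero $(u,u_{k+1})\in(\mathcal W^+)^\circ$, and set $\tilde u=u_\alpha(C_ku)-u_\alpha(0)\in\mathcal U$. Subtracting the stationarity conditions of these two minimizers shows that $\tilde u$ is $q_k$-orthogonal to $\mathcal W^\circ$. Since $u-\tilde u\in\mathcal W^\circ$,

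$$q_{k+1}(u,u_{k+1})=q_{k+1}(\tilde u,u_{k+1})+q_k(u-\tilde u).$$

The form $q_{k+1}$ is positive definite on $(\mathcal U^+)^\circ$, and $q_k$ is positive definite on $\mathcal W^\circ$. The sum is thus positive, which gives $\alpha\theta(\mathcal W^+)<1$.

By (3.3), the first $k$ blocks of a minimizer over $\mathcal W^+$ equal $u_\alpha(x_k)$. Every such minimizer therefore lies in $\mathcal U^+$, and the two sets of minimizers coincide. ∎

## 4. Solving the filtering problem

Throughout this section,

$$\gamma=\varepsilon/3,\qquad h=\lceil\log_2(2/\gamma)\rceil .$$

### 4.1. Choice of the nodes

Define distinct numbers in $(0,1)$ by

$$c_j=2^{-j/h},\qquad \omega_j=\frac{1-c_j}{1+c_j},\qquad j=1,\dots,h^2,$$

and let

$$R(\omega)=\prod_j\frac{\omega_j-\omega}{1-\omega_j\omega}=\prod_j\frac{c-c_j}{c+c_j},\qquad\text{where } c=\frac{1-\omega}{1+\omega}.$$

Clearly $|R|\le1$ on $[0,1]$. If $0\le\omega\le1-\gamma$, then $2^{-h}\le c\le1$. Hence $c$ lies in an interval $[2^{-i},2^{1-i}]$ that contains at least $h$ of the $c_j$. Each corresponding factor has modulus at most $1/3$, so

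$$R(\omega)^2\le9^{-h}\le\gamma^3\qquad(0\le\omega\le1-\gamma). \tag{4.1}$$

For each such $\omega$ there are real coefficients $\beta_j$ with

$$\frac{1-R(\omega)R(\lambda)}{1-\omega\lambda}=\sum_j\frac{\beta_j}{1-\omega_j\lambda}. \tag{4.2}$$

Indeed, if $\omega$ is neither zero nor a node, then $R(1/\omega)=1/R(\omega)$. The left side, as a function of $\lambda$, then has only simple poles at the points $1/\omega_j$ and vanishes at infinity. The remaining values of $\omega$ follow by continuity.

### 4.2. Interpolation at a fixed time

Let $t\ge\theta(\mathcal W)$, and let $\mathcal U\subseteq\mathcal W$ contain $\mathcal S_0(\mathcal W)$ and all the spaces $\mathcal S_{\omega_j/t}(\mathcal W)$. When $t=0$, we read every quotient $\omega/t$ as zero.

Fix $x\in C\mathcal W$ and $\alpha\ge0$ with $\alpha t\le1-\gamma$. Choose a basis matrix $V$ of $\mathcal W^\circ$ such that $AV$ has orthonormal columns. The inputs in $\mathcal W$ with terminal state $x$ are $u=u_0(x)+Vw$, and

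$$\|r(u)\|^2=p_0+\|w\|^2,\qquad \|s(u)\|^2=q_0+2g^Tw+w^T\Theta w .$$

Here $p_0$ and $q_0$ are the values at $w=0$, $\Theta=(EV)^TEV$, and $g=(EV)^Ts(u_0(x))$. Thus $0\preceq\Theta\preceq tI$ and $\|g\|^2\le tq_0$. The minimizer of $J_\alpha$ and the minimum are

$$w_\alpha=\alpha(I-\alpha\Theta)^{-1}g,\qquad \phi_{\mathcal W}(\alpha,x)=p_0-\alpha q_0-\alpha^2g^T(I-\alpha\Theta)^{-1}g. \tag{4.3}$$

If $t=0$, then $w_\alpha=0$ and $\phi_{\mathcal U}=\phi_{\mathcal W}$. Otherwise $\mathcal U$ contains $u_0(x)$ and the vectors $V(I-\omega_j\Theta/t)^{-1}g$. By (4.2) with $\omega=\alpha t$, it contains $u_0(x)+V\hat w$, where

$$\hat w=w_\alpha-R(\alpha t)R(\Theta/t)\,w_\alpha .$$

Using (4.1) and $I-\alpha\Theta\succeq\gamma I$, we obtain

$$
\begin{aligned}
\phi_{\mathcal U}(\alpha,x)-\phi_{\mathcal W}(\alpha,x)&\le(\hat w-w_\alpha)^T(I-\alpha\Theta)(\hat w-w_\alpha)\\
&\le\gamma^3\alpha^2g^T(I-\alpha\Theta)^{-1}g\le\gamma^2t\alpha^2q_0 .
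\end{aligned}
$$

We have no bound on $q_0$. However, (4.3) also shows that

$$\phi_{\mathcal W}(\alpha',x)-\phi_{\mathcal W}(\alpha,x)\ge(\alpha-\alpha')q_0\qquad(0\le\alpha'\le\alpha).$$

The error can therefore be absorbed by a change in $\alpha$.

**Lemma 4.1.** *For $t,\mathcal U,\mathcal W$ as above, all $x$, and all $\alpha\ge0$ with $\alpha t\le1-\gamma$,*

$$\phi_{\mathcal U}(\alpha,x)\le\phi_{\mathcal W}(\alpha-\gamma^2t\alpha^2,\,x).$$

### 4.3. The recursion

Let $\Omega=\{0,1,\omega_1,\dots,\omega_{h^2}\}$. We maintain a subspace $\mathcal U_k$, a level $t$, and a vector $v\in\mathcal U_k^\circ$. Initially $\mathcal U_0=\{0\}$ and $t=0$. When stage $k$ arrives, put $\mathcal V=\mathcal U_{k-1}^+$ and proceed as follows.

1. If $\theta(\mathcal V)<t$, keep $t$ and replace $v$ by $(v,0)$.
2. Otherwise *reset*: put $t=(1+\gamma)\theta(\mathcal V)$, and let $v$ attain $\theta(\mathcal V)$ with $\|A_kv\|=1$. If $t=0$, take $v=0$.
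3. In either case, set
$$\mathcal U_k=\operatorname{span}\{v\}+\sum_{\omega\in\Omega}\mathcal S_{\omega/t}(\mathcal V). \tag{4.4}$$

All the spaces in (4.4) are well defined, and

$$\dim\mathcal U_k\le d:=(n+1)(h^2+2)+1. \tag{4.5}$$

An input that ends in the zero state and is continued by zero adds only zero blocks to $Av$ and $Ev$. Hence, whenever $t>0$,

$$v\in\mathcal U_k^\circ,\qquad\|A_kv\|=1,\qquad\|E_kv\|^2=t/(1+\gamma). \tag{4.6}$$

### 4.4. Accumulation of the errors

Let $1=k_1<k_2<\cdots$ be the reset times, and let $t_1,t_2,\dots$ be the levels chosen at these times. By construction,

$$t_{j+1}\ge(1+\gamma)t_j. \tag{4.7}$$

If $k_j$ is the last reset up to time $k$, let $\mathcal W_k$ be the space obtained from $\mathcal U_{k_j-1}$ by appending arbitrary inputs $u_{k_j},\dots,u_k$. This is the space we would hold had we not compressed at times $k_j,\dots,k$. We claim that

$$\mathcal S_{\omega/t_j}(\mathcal W_k)\subseteq\mathcal U_k\subseteq\mathcal W_k\quad(\omega\in\Omega),\qquad \theta(\mathcal W_k)\le t_j, \tag{4.8}$$

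with strict inequality if $t_j>0$.

For $k=k_j$ this is immediate. At a later time with no reset, $\theta(\mathcal U_{k-1}^+)<t_j$. Lemma 3.2 then applies to $\mathcal U_{k-1}\subseteq\mathcal W_{k-1}$ for every $\alpha=\omega/t_j$. It gives the inclusions, and its instance $\omega=1$ gives $\theta(\mathcal W_k)<t_j$. This proves (4.8).

Consequently, all the compressions between two resets cost only one application of Lemma 4.1. We now show by induction on $j$ that, for $\alpha\ge0$ with $\alpha t_j\le1-\gamma$,

$$\phi_{\mathcal U_k}(\alpha,\cdot)\le\phi_k\big(\alpha-\gamma^2\alpha^2(t_1+\dots+t_j),\,\cdot\big). \tag{4.9}$$

Lemma 4.1 gives $\phi_{\mathcal U_k}(\alpha,\cdot)\le\phi_{\mathcal W_k}(\alpha',\cdot)$ with $\alpha'=\alpha-\gamma^2t_j\alpha^2\in[0,\alpha]$. If $j=1$, then $\mathcal W_k$ is the whole space and we are done. If $j>1$, the induction hypothesis at time $k_j-1$ gives

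$$\phi_{\mathcal U_{k_j-1}}(\alpha',\cdot)\le\phi_{k_j-1}(\alpha'',\cdot),\qquad\alpha''=\alpha'-\gamma^2\alpha'^2(t_1+\dots+t_{j-1}).$$

Since $\alpha''\le\alpha'$, formula (3.3) carries this inequality forward to $\phi_{\mathcal W_k}(\alpha',\cdot)\le\phi_k(\alpha'',\cdot)$. Monotonicity of $\phi_k$ yields (4.9).

By (4.7), the levels sum to at most $t_j(1+\gamma)/\gamma$. Hence $\alpha(t_1+\dots+t_j)\le1/\gamma$, however many resets have occurred. We have proved the following.

**Lemma 4.2.** *Let $t$ be the level at time $k$. For all $x$ and all $\alpha\ge0$ with $\alpha t\le1-\gamma$,*

$$\phi_{\mathcal U_k}(\alpha,x)\le\phi_k\big((1-\gamma)\alpha,\,x\big).$$

### 4.5. Return to the nonconvex cost

Let $u$ be any input at time $k$, and write $x=C_ku$, $p=\|r(u)\|^2$, and $q=\|s(u)\|^2$. We shall find $\hat u\in\mathcal U_k$ with

$$C_k\hat u=C_ku,\qquad\|r(\hat u)\|\le\|r(u)\|,\qquad\|s(\hat u)\|^2\ge(1-\varepsilon)\|s(u)\|^2. \tag{4.10}$$

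Lemma 4.2 at $\alpha=0$ shows that $\mathcal U_k$ contains the unique minimizer of $\|r\|$ among all inputs with terminal state $x$. By (4.8), $\theta(\mathcal U_k)\le t$. So for $\alpha t\le1-\gamma$, the minimizer $\hat u_\alpha$ defining $\phi_{\mathcal U_k}(\alpha,x)$ exists and is continuous in $\alpha$. Its values $p_\alpha=\|r(\hat u_\alpha)\|^2$ and $q_\alpha=\|s(\hat u_\alpha)\|^2$ satisfy

$$p_\alpha-\alpha q_\alpha\le p-(1-\gamma)\alpha q, \tag{4.11}$$

and in particular $p_0\le p$.

If $t=0$, then $\hat u_\alpha=\hat u_0$ for every $\alpha$. Letting $\alpha\to\infty$ in (4.11) shows that $\hat u_0$ satisfies (4.10). If $p_0=p$, then $u=\hat u_0$ by uniqueness. We may thus assume $t>0$ and $p_0<p$. Put $\bar\alpha=(1-\gamma)/t$.

**I. The case $p_{\bar\alpha}\ge p$.** There is an $\alpha\in(0,\bar\alpha]$ with $p_\alpha=p$. Then (4.11) gives $q_\alpha\ge(1-\gamma)q$, and we take $\hat u=\hat u_\alpha$.

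**II. The case $p_{\bar\alpha}<p$.** We move along $v$, as in the hard case of the trust-region problem [13]. Write $\vartheta=t/(1+\gamma)$. Stationarity of $\hat u_{\bar\alpha}$ in the direction $v$ reads

$$r(\hat u_{\bar\alpha})^TAv=\bar\alpha\,s(\hat u_{\bar\alpha})^TEv .$$

Choose the sign of $v$ so that both sides are nonnegative. Then choose $\tau>0$ so that $\hat u=\hat u_{\bar\alpha}+\tau v$ has $\|r(\hat u)\|^2=p$. By (4.6), the number $\hat q=\|s(\hat u)\|^2$ is at least $\tau^2\vartheta$. Stationarity and (4.11) give

$$p-\bar\alpha\hat q=J_{\bar\alpha}(\hat u_{\bar\alpha})+\tau^2(1-\bar\alpha\vartheta)\le p-(1-\gamma)\bar\alpha q+\frac{\hat q}{\vartheta}(1-\bar\alpha\vartheta).$$

After cancellation,

$$\hat q\ge(1-\gamma)\bar\alpha\vartheta\,q=\frac{(1-\gamma)^2}{1+\gamma}\,q\ge(1-3\gamma)q .$$

This proves (4.10) in all cases.

### 4.6. Implementation

A basis matrix $U_k$ of $\mathcal U_k$ has a growing number of rows, but it is never formed. We store $t$, the coordinates of $v$, the matrix $\hat C=C_kU_k$, and triangular factors $[\hat A\ \ \hat b]$ and $\hat E$ such that

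$$\|\hat Aw-\hat b\|=\|A_kU_kw-b_k\|,\qquad\|\hat Ew\|=\|E_kU_kw\|\qquad\text{for all }w.$$

Given the next stage, the space $\mathcal U_k^+$ is described by

$$[\,F\hat C\ \ G\,],\qquad\begin{bmatrix}\hat A&0\\H\hat C&D\end{bmatrix},\qquad\begin{bmatrix}\hat b\\y\end{bmatrix},\qquad\begin{bmatrix}\hat E&0\\L\hat C&M\end{bmatrix}.$$

One eigendecomposition of the matrix $\Theta$ of section 4.2 gives $\theta(\mathcal V)$, its maximizer, and, through (4.3), all the spaces in (4.4). The remaining work consists of orthogonal factorizations and matrix products. With the usual cubic count for these decompositions, a stage costs $O((d+m)^3)$ operations.

To produce an estimate, we minimize $\max\{\|\hat Aw-\hat b\|-\eta\|\hat Ew\|,0\}$ and return $\hat x_k=\hat Cw$. Let $\hat A^\dagger$ denote the pseudoinverse. There are three cases.

- Suppose $\eta\|\hat E\hat A^\dagger\|<1$. If the minimizer of $\|\hat Aw-\hat b\|^2-\eta^2\|\hat Ew\|^2$ has cost zero, it is optimal. Otherwise the problem is nondegenerate in the sense of [5]. A change of variables turns $\|\hat Ew\|$ into the norm of a subvector, and [5, section 5 and Theorem 4.2] gives the minimizer from one SVD and one secular equation.
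- If $\eta\|\hat E\hat A^\dagger\|>1$, some $w$ has $\eta\|\hat Ew\|>\|\hat Aw\|$, and a large multiple of it has cost zero.
- If $\eta\|\hat E\hat A^\dagger\|=1$, we replace $\eta$ by $\sqrt{1-\varepsilon}\,\eta$ and use the first case.

### 4.7. Statement of the solution of the filtering problem

Let $\hat\rho_k(x,\eta)$ be defined as $\rho_k(x,\eta)$, but with $u$ restricted to $\mathcal U_k$. By (4.10), $\mathcal L_k(\hat u,\eta)\le\mathcal L_k(u,\sqrt{1-\varepsilon}\,\eta)$. The third case of section 4.6 costs one more factor $\sqrt{1-\varepsilon}$. We can now assemble the result.

**Theorem 4.3.** *Consider the model (2.1) under assumption (2.2). Let $0<\varepsilon<1$ and*

$$d=(n+1)\big(\lceil\log_2(6/\varepsilon)\rceil^2+2\big)+1 .$$

*In exact arithmetic, the recursion of section 4.3 has the following properties at every time $k$.*

- *It stores $O(d^2)$ numbers, takes $O((d+m)^3)$ operations per stage, and does not use $\eta$.*
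- *The space $\mathcal U_k$ has dimension at most $d$, and for every input $u$ it contains a $\hat u$ satisfying (4.10).*
- *For all $x$ and all $\eta\ge0$,*
$$\rho_k(x,\eta)\le\hat\rho_k(x,\eta)\le\rho_k\big(x,\sqrt{1-\varepsilon}\,\eta\big).$$
- *For every $\eta\ge0$, the estimate of section 4.6 satisfies (2.4).*

No stability, observability, spectral gap, or nondegeneracy is required.

When the full problem has a secular root $\alpha$ as in Lemma 3.1, we also obtain a forward error bound. In that case $\rho_k(\eta)=\ell(\alpha)\|r(u_\alpha)\|$, and the trajectory $\hat u$ behind the estimate has cost at most $\rho_k(\eta)+\varepsilon\|r(u_\alpha)\|$. Inequality (3.2) then gives

$$(\hat u-u_\alpha)^T(A^TA-\alpha E^TE)(\hat u-u_\alpha)\le\Big(2\varepsilon+\frac{\varepsilon^2}{\ell(\alpha)}\Big)\|r(u_\alpha)\|^2 .$$

## 5. Memory requirements

We now compare the construction with all other deterministic filters. A *$B$-bit filter* keeps a word of $B$ bits between stages. Its next word and its estimate $\hat x_k$ are arbitrary functions of the previous word, the time, and the current stage. Temporary work space is not counted.

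Fix $\kappa\ge2$, a horizon $T$, and $0<\eta\le1/(2\kappa)$. Call the data *admissible* if, for all $k\le T$,

- $E_k=I$ and $\|b_k\|\le\kappa$;
- $C_k$ has rank $n$;
- the singular values of $A_k$ and $C_k$ lie in $[1/\kappa,\kappa]$.

A filter has *accuracy $\varepsilon$* if

$$\rho_k(\hat x_k,\eta)\le\rho_k(\eta)+\varepsilon \tag{5.1}$$

for all admissible data and all $k\le T$. Comparison with $u=0$ shows that every optimal input satisfies

$$(\sigma_{\min}(A_k)-\eta)\|u\|\le2\|b_k\|. \tag{5.2}$$

Hence $\eta\|u\|\le2\kappa$, and (2.4) implies (5.1) with $2\kappa\varepsilon$ in place of $\varepsilon$.

### 5.1. A filter with finite memory

A *model* is a triple $(A,b,C)$. We associate with it the functions $P(w)=1+\|Aw-b\|^2$ and $Q(w)=\|w\|^2$. Say that $(A',b',C')$ is *$\delta$-close* to $(A,b,C)$ if both of the following hold.

(a) For every $w'$ there is a $w$ with $Cw=C'w'$ such that $P(w)$ and $Q(w)$ are within a factor $e^\delta$ of $P'(w')$ and $Q'(w')$.

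(b) For every $w$ there is a $w'$ with $C'w'=Cw$, $P'(w')\le e^\delta P(w)$, and $Q'(w')\ge e^{-\delta}Q(w)$.

The parameters $\delta$ add under composition. Closeness is also preserved when the same stage is appended to both models, because equal states and equal new inputs add equal nonnegative amounts to $P,P'$ and to $Q,Q'$.

Take $\delta\le1/(8T)$. At each time, our filter appends the new stage to its stored model, compresses the result, and rounds it. We show by induction that the stored model is $2k\delta$-close to $(A_k,b_k,C_k)$.

For the compression, regard the appended model as a single stage and apply Theorem 4.3 with tolerance $\delta/2$. In an orthonormal basis of the resulting subspace, we obtain a $\delta$-close model with $d'=O(n\log^2(1/\delta))$ variables. An SVD makes its first matrix diagonal with one zero row. The model is then specified by $(n+2)d'+1$ numbers.

Any model $(A',b',C')$ that is $\tfrac14$-close to admissible data satisfies

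$$\sigma_{\min}(A')\ge\frac{3}{4\kappa},\qquad\|A'\|,\|b'\|,\|C'\|\le2\kappa,\qquad\sigma_n(C')\ge\frac1{2\kappa^3}. \tag{5.3}$$

The bounds on $A'$ and $\|C'\|$ follow from (a) by letting $w'$ tend to infinity along a ray. The bound on $b'$ follows from (a) at $w'=0$. The last bound follows from (b) applied to $w=C_k^\dagger x$, with $x$ tending to infinity along a ray. By the induction hypothesis, (5.3) holds for the compressed model.

Now round this model to $(A'',b'',C'')$, changing each of the three arrays by at most $\zeta$ in norm. The substitution

$$w'=\big(I+C'^{\dagger}(C''-C')\big)w''$$

gives $C'w'=C''w''$, and it differs from the identity by at most $2\kappa^3\zeta$. For small $\zeta$ it is a bijection, and the two residual vectors differ by $O(\kappa^4\zeta)(1+\|w'\|)$. By (5.3), this is $O(\kappa^6\zeta)\sqrt{P'(w')}$.

The rounded model is therefore $\delta$-close to the compressed one when $\zeta$ is a small constant times $\delta/\kappa^6$. This completes the induction, with $O(\log(n\kappa/\delta))$ bits per stored number.

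The filter outputs the terminal state of a minimizer of its stored model. By (5.2) and (5.3), minimizers of the stored and the true problem have norm $O(\kappa^2)$, so $P$ and $Q$ are $O(\kappa^6)$ there. Transferring the true minimizer by (b), or the stored one by (a), raises the cost by at most $O(\kappa^3\sqrt{T\delta})$. Thus (5.1) holds when $\delta$ is a small constant times $\varepsilon^2/(T\kappa^6)$. The number of bits is then

$$O\big(n^2\log^2(\kappa T/\varepsilon)\,\log(n\kappa T/\varepsilon)\big). \tag{5.4}$$

### 5.2. A family of hard problems

For the lower bound take $\kappa=2$ and $\eta=1/4$. Given an integer $K\ge2$, put

$$N=K^2,\qquad a_0=0,\qquad a_j=\tfrac12e^{-j/K}\quad(1\le j\le N).$$

Let $X_0=I$, and let $X_1,\dots,X_N$ be symmetric matrices with $0\preceq X_j\preceq I/N$. We call this list a *history*. It defines $N+1$ stages, numbered here from $0$ to $N$:

$$x_j=x_{j-1}+X_j^{1/2}u_j,\qquad r_j=\sqrt{1+a_j}\;u_j,\qquad s_j=u_j .$$

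One further stage, the *query*, depends on a unit vector $z$ and a number $0<c\le1/10$. It has a scalar input $u_*$, leaves the state $x$ unchanged, and has signal $u_*$ and residual $(u_*,\ \sqrt c\,z^Tx-1)$.

At all times $I\preceq A^TA\preceq1.7I$, $I\preceq CC^T\preceq2I$, and $\|b\|\le1$. The data are thus admissible.

After the query, and for $\eta^2<\alpha<1$, direct minimization of $J_\alpha$ gives

$$J(\alpha)=\frac1{1+c\mu(\alpha)},\qquad\sqrt c\,z^TCu_\alpha=\frac{c\mu(\alpha)}{1+c\mu(\alpha)},\qquad\mu(\alpha)=\sum_{j=0}^N\frac{z^TX_jz}{1+a_j-\alpha}. \tag{5.5}$$

With $a=1-\alpha$, we have

$$1/a\le\mu(\alpha)\le2/a,\qquad1/a^2\le\mu'(\alpha)\le2/a^2. \tag{5.6}$$

The function $\ell J$ is positive on $(\eta^2,1)$ and tends to zero at both ends. It therefore has an interior maximizer $\alpha(c)$. By Lemma 3.1, the optimal cost $\rho$ satisfies

$$\Lambda(c):=\ln\rho^2=\max_\alpha\big[\ln\ell(\alpha)-\ln(1+c\mu(\alpha))\big]. \tag{5.7}$$

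Trying $\alpha=1/2$ shows that $\ell(\alpha(c))\ge\rho^2\ge5/8$. Also $\rho\le\|b\|=1$. In particular, these problems are nondegenerate in the sense of [5].

### 5.3. What the estimates reveal

Let $\psi(c)$ be the value of $c\mu/(1+c\mu)$ at $\alpha(c)$. Since $A^TA-\alpha I\succeq c\,C^Tzz^TC$, inequalities (3.2) and (5.1) imply, for $\varepsilon\le1/10$,

$$\tfrac58\big(\sqrt c\,z^T\hat x-\psi(c)\big)^2\le(\rho+\varepsilon)^2-\rho^2\le3\varepsilon .$$

Suppose that two histories $X$ and $\tilde X$ leave the same word in memory. The filter then answers each query in the same way for both. Hence, for all $z$ and $c$,

$$|\psi(c)-\tilde\psi(c)|\le5\sqrt\varepsilon. \tag{5.8}$$

We pass from the estimates to the optimal costs, then to $\mu$, and finally to the history.

*The costs.* By (5.7), $\Lambda$ is a maximum of convex functions of $c$, and $-\psi(c)/c$ is a subgradient. Therefore

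$$\Lambda(c)=\Lambda(\varepsilon)-\int_\varepsilon^c\psi(c')\,\frac{dc'}{c'} .$$

On $[1/2,1]$ we have $7/8\le\ell\le1$ and $1/16\le\ell'\le1/4$. For $c\le\varepsilon$, trying $\alpha=1-\sqrt\varepsilon$ in (5.7) thus gives

$$\ln\ell(1)-3\sqrt\varepsilon\le\Lambda(c)\le\ln\ell(1),$$

whatever the history. Together with (5.8), this yields

$$|\Lambda(c)-\tilde\Lambda(c)|\le\xi:=\sqrt\varepsilon\,\big(3+5\ln(1/\varepsilon)\big)\qquad(0<c\le1/10). \tag{5.9}$$

*The function $\mu$.* Fix $1\le i\le N$, and evaluate all functions at $\alpha=1-a_i$. By symmetry we may assume $\mu\ge\tilde\mu$ there. Choose

$$c=\frac{\ell'}{\ell\mu'-\ell'\mu}.$$

By (5.6) and $a_i\le1/2$, the denominator lies between $5/(8a_i^2)$ and $2/a_i^2$. So $a_i^2/32\le c\le2a_i^2/5\le1/10$, and $c\mu\le1$.

For this $c$, the point $1-a_i$ is stationary for $\ell J$ in the first history. Lemma 3.1 gives $\Lambda(c)=\ln\ell-\ln(1+c\mu)$, while (5.7) gives $\tilde\Lambda(c)\ge\ln\ell-\ln(1+c\tilde\mu)$. Consequently,

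$$\xi\ge\ln\frac{1+c\mu}{1+c\tilde\mu}\ge\frac c2(\mu-\tilde\mu).$$

Since $a_i\ge e^{-K}/2$, we conclude that

$$\Big|\sum_{j=1}^N\frac{z^T(X_j-\tilde X_j)z}{a_i+a_j}\Big|\le256\,e^{2K}\xi\qquad(1\le i\le N). \tag{5.10}$$

*The history.* The inverse of the Cauchy matrix $[1/(a_i+a_j)]_{i,j=1}^N$ has entries [19]

$$\frac{4a_ia_j}{a_i+a_j}\prod_{l\ne i}\frac{a_i+a_l}{a_i-a_l}\prod_{l\ne j}\frac{a_j+a_l}{a_j-a_l}.$$

The first factor is at most one. The logarithm of the modulus of each product is at most

$$2\sum_{l\ge1}\ln\coth\frac l{2K}\le2K\int_0^\infty\ln\coth\frac\tau2\,d\tau=\frac{\pi^2K}2 .$$

The entries are thus bounded by $e^{\pi^2K}$. Since (5.10) holds for every unit vector $z$,

$$\|X_j-\tilde X_j\|\le256\,K^2e^{12K}\xi\qquad(1\le j\le N). \tag{5.11}$$

### 5.4. Statement of the memory bounds

Choose $K=\lfloor\frac1{30}\ln(1/\varepsilon)\rfloor$. For $\varepsilon$ below an absolute constant, $N+2\le\ln^2(1/\varepsilon)$ and the right side of (5.11) is less than $e^{-K}/N$.

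The set $\{0\preceq X\preceq I/N\}$ is a ball of radius $1/(2N)$ in a normed space of dimension $n(n+1)/2$. By comparison of volumes, a maximal $e^{-K}/N$-separated subset has at least $(e^K/2)^{n(n+1)/2}$ points. Distinct histories drawn from this subset must leave distinct words in memory. Hence

$$B\ge\tfrac12n(n+1)\,K^2\log_2(e^K/2).$$

An exact filter satisfies (5.1) for every $\varepsilon>0$. By (5.11), its memory determines the history, for any $K$. If that memory is a real vector depending continuously on the data, invariance of domain shows that it has at least $K^2n(n+1)/2$ entries.

**Theorem 5.1.** *The following hold for every $n\ge1$, with absolute constants.*

1. *For $\kappa\ge2$, $0<\eta\le1/(2\kappa)$, and $0<\varepsilon\le1/2$, there is a filter of accuracy $\varepsilon$ whose number of bits is (5.4).*
2. *For $\kappa=2$, $\eta=1/4$, $\varepsilon\le\varepsilon_0$, and $T\ge\ln^2(1/\varepsilon)$, every deterministic filter of accuracy $\varepsilon$ needs at least $c_0n^2\log^3(1/\varepsilon)$ bits. If also $n,T\le1/\varepsilon$, the least possible number of bits is $\Theta(n^2\log^3(1/\varepsilon))$.*
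3. *For $\kappa=2$ and $\eta=1/4$, no filter whose memory is a fixed number of continuous real functions of the past data is exact for all horizons.*

The order in Theorem 4.3 is optimal as well. Suppose (4.10) could always be achieved in dimension $d_*(n,\varepsilon)\le d$. For $\kappa=2$, $T=\lceil\ln^2(1/\varepsilon)\rceil$, and small $\varepsilon$, section 5.1 would then give a filter with $O(n\,d_*(n,\varepsilon^3)\log(n/\varepsilon))$ bits. By part 2, for each fixed $n$ and all sufficiently small $\varepsilon$, the number $d_*(n,\varepsilon)$ is at least an absolute constant times $n\log^2(1/\varepsilon)$.

## 6. Other criteria and stagewise perturbations

### 6.1. TLS and min-max filters

Property (4.10) does not mention the cost (2.3), and it serves other criteria too.

For TLS, it shows at once that the infimum of $\|r(u)\|^2/(1+\|s(u)\|^2)$ over $\mathcal U_k$ is within a factor $1/(1-\varepsilon)$ of the unrestricted infimum.

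Applying (4.10) to large multiples of $u$ gives

$$\sqrt{1-\varepsilon}\,\|E_kA_k^\dagger\|\le\|\hat E\hat A^\dagger\|\le\|E_kA_k^\dagger\| .$$

The filter thus tracks, in one pass, the value of $\alpha$ at which the indefinite cost $J_\alpha$ ceases to be convex. For $E_k=I$ it tracks $\sigma_{\min}(A_k)$.

Now consider the min-max cost $\|r\|+\eta\|s\|$ of [4, 9], with $\eta$ fixed in advance. Run two copies of the recursion with tolerance $\varepsilon^2$. Both use $(r_i,\eta s_i)$ as their residual. One uses $r_i$ as its signal, which section 3.1 permits, and the other uses $\eta s_i$.

Let an optimal input have $p=\|r\|^2$ and $q=\eta^2\|s\|^2$, and suppose $p\ge q$. By (4.10), the first copy contains an input whose values satisfy

$$\hat p+\hat q\le p+q,\qquad\hat p\ge(1-\varepsilon^2)p .$$

If $\hat p\ge p$, its cost is at most $\sqrt p+\sqrt q$, because $\sqrt y+\sqrt{p+q-y}$ decreases for $y\ge(p+q)/2$. If $\hat p<p$, then $\hat q\le q+\varepsilon^2p$, and its cost is at most $(1+\varepsilon)\sqrt p+\sqrt q$. The case $q>p$ is symmetric.

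**Corollary 6.1.** *Under (2.2), for fixed $\eta$ and in exact arithmetic, two recursions of order $O(n\log^2(2/\varepsilon))$ deliver at every time the terminal state of a trajectory whose full-horizon min-max cost is within a factor $1+\varepsilon$ of optimal.*

### 6.2. A separate bound at every stage

Suppose that $\Delta$ in (2.3) is required to be block diagonal, with one block per stage. The cost becomes

$$\Big(\sum_i\max\{\|r_i\|-\eta\|s_i\|,0\}^2\Big)^{1/2},$$

and we write $\rho_k^{\rm st}$ for the corresponding optimal values. Take $\eta=1/2$, and ask only that

$$\rho_k^{\rm st}(\hat x_k,\eta)\le\rho_k^{\rm st}(\eta/2)+1/100. \tag{6.1}$$

A random choice produces a set $\mathcal Z\subset\mathbb R^n$ of exponentially many unit vectors whose pairwise inner products have modulus at most $1/4$. We encode an arbitrary subset $\mathcal Y\subseteq\mathcal Z$ in the data.

The first stage has $x_1=s_1=u_1$ and $r_1=u_1/4$, so it costs nothing at either bound in (6.1). Later stages keep the state $x$ fixed. Each has a dummy input that appears only in its own residual row, which ensures (2.2). For each $z\in\mathcal Z$ there is a stage with signal $x$, and with residual $z^Tx$ if $z\in\mathcal Y$ and zero otherwise. The last stage has signal zero and residual $(x-z_0)/4$, where $z_0\in\mathcal Z$.

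If $z_0\notin\mathcal Y$, the state $z_0$ has cost zero at the bound $\eta/2$. Then (6.1) forces $\|\hat x-z_0\|\le0.04$.

If $z_0\in\mathcal Y$, every state within $0.04$ of $z_0$ has cost at least $0.96-0.52=0.44$ at the bound $\eta$. The state zero has cost $1/4$ at any bound. Then (6.1) forces $\|\hat x-z_0\|>0.04$.

The memory before the last stage therefore determines $\mathcal Y$.

**Theorem 6.2.** *With stagewise bounds, $\eta=1/2$, and an unrestricted horizon, every deterministic filter satisfying (6.1) for all models (2.1)–(2.2) needs a number of bits exponential in $n$.*

## 7. Conclusion

With a single bound on the perturbation, the bounded errors-in-variables problem has no exact filter with finitely many continuous statistics. Once a relative change $\varepsilon$ in the bound is tolerated, it has a filter of order $O(n\log^2(1/\varepsilon))$ that is valid for all horizons, and this order is optimal for subspaces with property (4.10). Separate bounds at every stage make the memory exponential in the state dimension.

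Our horizon-independent result assumes exact arithmetic, and a floating-point analysis of the recursion remains to be done. We also do not know the memory needed for a fixed number of separately bounded blocks.
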